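# A Converse to the Bernstein–von Mises Theorem and Two-Stage Inference with Non-Normal Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior draws are used in two-stage estimation as a substitute for the sampling distribution of a first-stage estimator that may not be normal. We show that this interpretation forces normality. Consider i.i.d. data, a parameter of fixed dimension, a continuous positive prior density, and power-type rates. If the centered posterior of the whole parameter converges in total variation to the limit law of the estimator, then that law is normal. The likelihood may be non-smooth, misspecified, or tempered. More generally, when the estimator's limit has a density, every nonrandom total variation limit of the posterior is an affine image of independent normal and exponential variables. We then show that inference remains possible without normality if the draws replace the true first-stage parameter instead of its estimate. This requires a correctly specified, identified first stage of any dimension and a conditionally normal expansion of the second stage. Coverage is asymptotically nominal on average over every set of positive prior probability, and at prior-almost every parameter value where it converges. When the two substitutions are mirror images, we obtain a formula for the undercoverage of the existing one.

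**Keywords:** Two-stage Estimators, Bernstein–von Mises Theorem, Nonregular Models, Simulation Methods

**JEL Classification:** C11, C12, C13, C15.

## 1 Introduction

Empirical researchers often estimate a complex model by Bayesian methods and insert the result into a second-stage extremum problem. Houndetoungan and Maoude (2024), henceforth HM, propose a convenient way to conduct inference in this setting. They condition on the first stage (FS), approximate the second stage (SS) by a normal law, and restore the FS uncertainty by simulation. Their method needs draws from an estimate of the sampling distribution of the FS estimator. For a Bayesian FS they recommend posterior draws, with the aim of covering estimators that are not asymptotically normal.

In regular models, the Bernstein–von Mises (BvM) theorem supports this recommendation, but everything is then normal. Outside regular models, three questions arise:

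1. Can a posterior consistently estimate a non-normal sampling distribution?
2. If it cannot, do its draws still yield valid confidence intervals (CIs) for the SS parameter?
3. What is the coverage of intervals that treat the posterior as a sampling distribution?

Our main result, Theorem 4.1, is a converse to the BvM theorem. Take i.i.d. data, a fixed-dimensional parameter, a continuous positive prior density, and power-type rates. If the centered posterior converges in total variation to the limit law of the estimator, then this law is normal. No smoothness or correct specification is assumed. The result follows from a classification. If the estimator's limit has a density, the only possible nonrandom limits of the posterior are products of normal and exponential laws, up to an affine map. An exponential factor never matches the sampling law.

The second question nevertheless has a positive answer. The FS contributes a term that depends on both the estimate and the true parameter. HM put the draw in place of the estimate. We put it in place of the true parameter. Theorem 4.2 considers any correctly specified and identified FS, together with a conditionally normal SS expansion of the type used by HM. It shows that the resulting intervals have asymptotically nominal coverage on average over every set of positive prior probability. Hence they are asymptotically exact at almost every parameter value where their coverage has a limit. The FS may be infinite-dimensional, and the SS need not be continuous in it. Theorem 4.4 extends this result to i.i.d. data with unknown dependence between the stages, a case in which HM generally revert to a normal approximation.

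Theorem 4.3 answers the third question when the two substitutions are mirror images, as they are for a linearized SS. The undercoverage of the HM intervals, averaged over nominal levels, equals a Cramér–von Mises measure of the asymmetry of the simulated law.

The closest antecedents of Theorem 4.1 are Ghosh, Ghosal, and Samanta (1994) and Ghosal, Ghosh, and Samanta (1995). Under the conditions of Ibragimov and Has'minskii (1981), they show that a centered posterior has a limit exactly when the normalized limiting likelihood is a random translate of a fixed density. They examine this criterion in particular models and find normal and exponential limits. We prove that no other limit exists in any dimension, without those conditions. Our functional equation is related to the characterizations of univariate location families with a real sufficient statistic (Dynkin, 1951; Ferguson, 1962; Pfanzagl, 1972), although our model need not be a location family. The theorem also covers quasi-posteriors based on additive criteria (Chernozhukov and Hong, 2003), including those tempered at a rate that depends on the sample size (Jun, Pinkse, and Wan, 2015).

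The coverage results build on classical ideas. Credible sets are exact on average over the entire prior (e.g., Rubin, 1984), and pointwise in invariant models (Hora and Buehler, 1966). Limit experiments are translation invariant almost everywhere (Le Cam, 1973). Chernozhukov and Hong (2004) prove the validity of posterior quantiles in models with density jumps. We localize the prior-average identity with the martingale argument of Doob (1949) and carry it to an SS that has no likelihood. Our draws resemble those of a cut posterior, whose regular asymptotics are studied by Pompe and Jacob (2021).

**Plan of the Paper.** Section 2 states the assumptions. Section 3 illustrates the results in two examples. Section 4 contains the theorems, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** $\Phi$ is the standard normal cumulative distribution function (CDF), and $\zeta$ is an independent standard normal variable. The symbol $\Rightarrow$ denotes convergence in distribution. All spaces are standard Borel, and all functions are jointly measurable in their arguments.

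## 2 Framework

Let $\theta_0$ be a coordinate of the SS parameter and $\hat\theta_n$ its two-stage estimator. The FS parameter is $\gamma$. It is estimated by $\hat\gamma_n$ from a sample $\mathcal X_n$, which includes any exogenous variables. Following HM, we work with the expansion

$$
\Delta_n:=\sqrt n(\hat\theta_n-\theta_0)=\mathcal E_n(\hat\gamma_n,\tau,\gamma)+\sigma u_n+o_p(1). \tag{1}
$$

Here $\mathcal E_n$ is a known function that may depend on $\mathcal X_n$, and $u_n$ is the standardized SS noise. For an extremum estimator, $\mathcal E_n$ is a coordinate of the inverse Hessian times the conditional mean of the score. The vector $\tau$ collects unknown quantities such as the Hessian and the SS parameters.

Let $\bar\gamma$ be a posterior draw. We compare *forward* and *reversed* draws:

$$
\psi_n^F=\mathcal E_n(\bar\gamma,\hat\tau_n,\hat\gamma_n)+\hat\sigma_n\zeta,
\qquad
\psi_n^R=\mathcal E_n(\hat\gamma_n,\hat\tau_n,\bar\gamma)+\hat\sigma_n\zeta. \tag{2}
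$$

The forward draw is that of HM. Neither draw requires re-estimation. If $c_s$ denotes the $s$-quantile of a draw given the data, the associated CI is

$$
[\hat\theta_n-c_{1-\alpha/2}/\sqrt n,\ \hat\theta_n-c_{\alpha/2}/\sqrt n].
$$

We disregard Monte Carlo error.

The converse to the BvM theorem concerns the FS alone. We index it by its own sample size $N$ and consider the posterior density proportional to

$$
\pi(\gamma)\prod_{i=1}^N p(x_i,\gamma)^{\kappa_N},\qquad \gamma\in\mathbb R^k, \tag{3}
$$

where $p\ge0$ and the $\kappa_N>0$ are constants.

**Assumption 2.1 (Sampling and Rates).**

(i) The $x_i$ are i.i.d., and $k$ is fixed. The prior density $\pi$ is continuous and positive at a point $\gamma_0$. The integral of (3) is positive and finite with probability tending to one.

(ii) $2\kappa_{2N}/\kappa_N\to q\in(1,\infty)$. The nonrandom invertible matrices $D_N\to0$ satisfy $D_{2N}^{-1}D_N\to A$, where all eigenvalues of $A$ have modulus greater than one.

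(iii) The estimator $\hat\gamma_N=\hat\gamma_N(x_1,\dots,x_N)$ satisfies $W_N:=D_N^{-1}(\hat\gamma_N-\gamma_0)\Rightarrow H$ for some law $H$.

The function $p$ may be a correct or incorrect likelihood, or the exponential of minus a loss. The ordinary posterior has $\kappa_N=1$ and $q=2$. Condition (ii) allows $\kappa_N=N^{-c}$ for any $c<1$. It also allows each coordinate to converge at its own rate $N^{\rho_j}$, $\rho_j>0$, times a slowly varying factor.

The coverage results do not use Assumption 2.1. They use the next two assumptions, in which $P_\gamma$ is the law of all the data and $\Pi$ is a proper prior on an arbitrary parameter space.

**Assumption 2.2 (First Stage).** The samples $\mathcal X_n$ are nested. When $\gamma\sim\Pi$ and the data follow $P_\gamma$, the posterior $\Pi_n$ is the conditional law of $\gamma$ given $\mathcal X_n$, and $\gamma$ is almost surely a function of $(\mathcal X_n)_{n\ge1}$.

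This says that the FS is correctly specified and identified. The last condition holds if a consistent estimator exists. For i.i.d. samples, it holds if distinct parameters give distinct laws (Doob, 1949).

**Assumption 2.3 (Second Stage).** For $\Pi$-almost every $\gamma$, the following hold under $P_\gamma$.

(i) Expansion (1) holds with a finite-dimensional $\tau=\tau(\gamma)$ and with $\sigma=\sigma(\gamma)>0$.

(ii) $P_\gamma(u_n\le t\mid\mathcal X_n)\to\Phi(t)$ in probability for every $t$.

(iii) $\mathcal E_n$ is continuous in its second argument. The modulus
$$
\omega_n(\delta,\gamma)=\sup_{\|t-\tau(\gamma)\|\le\delta}|\mathcal E_n(\hat\gamma_n,t,\gamma)-\mathcal E_n(\hat\gamma_n,\tau(\gamma),\gamma)|
$$
satisfies $\lim_{\delta\downarrow0}\limsup_nP_\gamma(\omega_n(\delta,\gamma)>\epsilon)=0$ for every $\epsilon>0$.

(iv) $\hat\tau_n$ and $\hat\sigma_n$ are consistent.

Condition (ii) is the conditional normality of HM, except that we condition on the whole FS sample, because the posterior depends on all of it. The conditions involve $\mathcal E_n$ only at the true FS parameter. They impose no smoothness in $\gamma$, and $\mathcal E_n$ need not have a limit law or a zero mean.

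## 3 Overview of the Approach

**Example 3.1 (An endpoint).** The FS observes $N$ uniform variables on $(0,\gamma_0)$. An independent SS sample of size $n=N^2$ follows $y_i=\theta_0+\gamma_0+\varepsilon_i$, with i.i.d. errors of mean zero and variance $\sigma^2$. Then $\hat\theta_n=\bar y-\hat\gamma_n$ and $\mathcal E_n=N(\gamma_0-\hat\gamma_n)$.

Let $M$ be the FS maximum and $E$ a standard exponential variable. Under a uniform prior on an interval around $\gamma_0$, both $N(\gamma_0-M)$ and the posterior of $N(\bar\gamma-M)$ converge to $\gamma_0E$. If $\hat\gamma_n$ is the posterior mean, then

$$
\Delta_n\Rightarrow\gamma_0(E-1)+\sigma\zeta,\qquad
\psi_n^R\Rightarrow\gamma_0(E-1)+\sigma\zeta,\qquad
\psi_n^F\Rightarrow-\gamma_0(E-1)+\sigma\zeta.
$$

The reversed interval is asymptotically exact. As $\sigma\downarrow0$, the limiting coverage of the forward 95% interval tends to $1-e^{-2}/0.975\approx0.861$. If $\hat\gamma_n=M$ instead, it tends to zero, and subtracting the mean of the forward draws doubles the asymptotic bias.

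**Example 3.2 (A random posterior shape).** Now let the FS observations be uniform on $(\gamma_0-\frac12,\gamma_0+\frac12)$. In the limit, the posterior of $N(\gamma-\gamma_0)$ is uniform on $[-E_1,E_2]$, where $E_1,E_2$ are independent standard exponentials. The posterior mean has a Laplace limit, so the posterior does not estimate the sampling law. However, given the length $E_1+E_2$, the position of the true value within the interval is uniform. The reversed interval is therefore exact again.

Theorem 4.1 shows that, under its conditions, exponential factors are the only way to obtain a nonrandom, non-normal posterior shape. Theorem 4.2 shows that the exactness found in both examples is general.

## 4 Inference with a Bayesian First Stage

### 4.1 Asymptotic Distribution of the Posterior

Let $G_N$ be the posterior law of $D_N^{-1}(\gamma-\hat\gamma_N)$.

**Theorem 4.1 (Converse Bernstein–von Mises Theorem).** *Suppose that Assumption 2.1 holds and that $G_N$ converges in total variation, in probability, to a nonrandom law $G$.*

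*(i) If $H$ has a density, then $G$ is an invertible affine image of the law of $a$ standard normal and $b=k-a$ standard exponential variables, all independent. The matrix $A$ has $a$ eigenvalues of modulus $\sqrt q$ and $b$ of modulus $q$.*

*(ii) If $H=G$, then this law is normal.*

Every pair $(a,b)$ occurs, as products of normal location models and Example 3.1 show. For an ordinary posterior with coordinate rates $N^{\rho_j}$, part (i) forces $\rho_j\in\{1/2,1\}$. Part (ii) implies that no tempering allowed by Assumption 2.1 can make a quasi-posterior converge in total variation to a non-normal sampling law, such as Chernoff's distribution.

The theorem concerns the whole vector and does not extend to every marginal. For a uniform law with two unknown endpoints, both the posterior and the sampling law of the midpoint are asymptotically Laplace.

Simulation methods need only weak convergence. This is equivalent to convergence in total variation if the rescaled posterior densities are tight in $L^1$. Tightness holds whenever these densities converge in distribution in $L^1$, which is the usual conclusion of nonregular likelihood theory.

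**Corollary 4.1 (Consistency of the Simulated CDF).** *Suppose that Assumption 2.1 holds and that the posterior densities of $D_N^{-1}(\gamma-\gamma_0)$ are tight in $L^1$. Consider second stages, indexed by $N$, for which (1) and Assumption 2.3(ii) hold with $\mathcal E=\tau'D_N^{-1}(\hat\gamma_N-\gamma)$ and known $\tau$ and $\sigma>0$. If the CDF of the forward draws consistently estimates the limiting CDF of $\Delta$ for every $\tau\in\mathbb R^k$, then $H$ is normal.*

### 4.2 Coverage of Reversed Draws

Let $\hat F_n$ be the CDF of $\psi_n^R$ given the data, and let $U_n=\hat F_n(\Delta_n)$. When $\hat\sigma_n>0$, the reversed interval covers $\theta_0$ exactly when $\alpha/2\le U_n\le1-\alpha/2$. Write $C_n(\gamma)$ for its coverage probability under $P_\gamma$.

**Theorem 4.2 (Coverage without Normality).** *Suppose that Assumptions 2.2 and 2.3 hold.*

*(i) For every set $B$ with $\Pi(B)>0$,*
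$$
\frac1{\Pi(B)}\int_BC_n(\gamma)\,\Pi(d\gamma)\to1-\alpha .
$$

*(ii) For $\Pi$-almost every $\gamma$, $\ \liminf_nC_n(\gamma)\le1-\alpha\le\limsup_nC_n(\gamma)$.*

*(iii) For $\Pi$-almost every $\gamma$, if $U_n$ has a limit law under $P_\gamma$, then that law is uniform on $[0,1]$.*

If the prior has a positive density, the exceptional sets have Lebesgue measure zero. To establish validity almost everywhere, it is thus enough to know that a limit exists. One does not have to identify it.

**Corollary 4.2 (Pointwise Exactness).** *Suppose that Assumptions 2.2 and 2.3 hold with $\gamma\in\mathbb R^k$ and $\mathcal E_n=\sqrt n\,\tau'(\hat\gamma_n-\gamma)$. Suppose also that, for $\Pi$-almost every $\gamma$, the posterior law of $\sqrt n(\bar\gamma-\gamma)$ converges in distribution under $P_\gamma$ to some random probability measure. Then, for $\Pi$-almost every $\gamma$, the reversed intervals are asymptotically exact at all levels.*

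The random limit may be asymmetric, multimodal, or degenerate in some directions.

Some proviso on the existence of a limit is necessary. Let $\gamma$ be uniform on $[0,1]$, and let $\mathcal X_n$ reveal its first $j$ binary digits, where $n=4^j$. With the SS of Example 3.1 and normal errors of known variance, coverage is a nonconstant continuous function of the fractional part of $2^j\gamma$. It therefore oscillates for almost every $\gamma$. Likewise, Theorem 4.2 is compatible with the failures of pointwise coverage along subsequences in infinite-dimensional models (Cox, 1993; Freedman, 1999).

### 4.3 Coverage of Forward Draws

Suppose that, under $P_\gamma$ for $\Pi$-almost every $\gamma$,

$$
\mathcal E_n(\bar\gamma,\hat\tau_n,\hat\gamma_n)+\mathcal E_n(\hat\gamma_n,\hat\tau_n,\bar\gamma)=o_p(1). \tag{4}
$$

This holds exactly when $\mathcal E_n$ is linear in $\hat\gamma_n-\gamma$. Fix $B$ with $\Pi(B)>0$, and let $\mathbb E_B$ denote expectation when $\gamma\sim\Pi(\cdot\mid B)$. Let $C_n^F(s)$ be the coverage of the forward interval of nominal level $s$, averaged over $B$.

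**Theorem 4.3 (Undercoverage).** *Under Assumptions 2.2 and 2.3 and condition (4),*
$$
\int_0^1s\{s-C_n^F(s)\}\,ds
=\mathbb E_B\int\{\hat F_n(t)+\hat F_n(-t)-1\}^2\,d\hat F_n(t)+o(1).
$$
*Consequently, $C_n^F(s)\to s$ for all $s\in(0,1)$ if and only if $\mathbb E_B\sup_t|\hat F_n(t)+\hat F_n(-t)-1|\to0$.*

The integrand on the right is a square. Asymmetries of opposite signs in different samples therefore do not cancel.

### 4.4 Dependent Stages

When the errors of the two stages are dependent, the conditional mean of the SS score is generally unknown. We now estimate it. Let $(y_i,x_i)$ be i.i.d., with $x_i=(z_i,r_i)$ and $\mathcal X_n=(x_1,\dots,x_n)$. The FS specifies the law of $r_i$ given the exogenous variables $z_i$.

**Assumption 4.1 (Dependent Stages).** For $\Pi$-almost every $\gamma$, under $P_\gamma$,
$$
\Delta_n=\mathcal E_n(\hat\gamma_n,\tau,\gamma)+n^{-1/2}\sum_{i=1}^n\ell_i+o_p(1),
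$$
where $\ell_i=\ell_\gamma(y_i,x_i)$ is square integrable, $\mathbb E_\gamma(\ell_i\mid z_i)=0$, and $\mathbb E_\gamma\operatorname{Var}_\gamma(\ell_i\mid x_i)>0$. Assumption 2.3(iii) holds and $\hat\tau_n$ is consistent. Estimates $\hat\ell_i$ satisfy $n^{-1}\sum_i(\hat\ell_i-\ell_i)^2=o_p(1)$.

Choose nested finite partitions of the sample space of $x_i$ that generate its $\sigma$-field. Let $\phi_J(x)$ be the vector of cell indicators of the $J$th partition. Let $\hat\beta$ contain the cell averages of $\hat\ell_i$, with zero for empty cells. Define

$$
\hat\sigma_n^2=\frac1n\sum_i\{\hat\ell_i-\hat\beta'\phi_J(x_i)\}^2,\qquad
T_n(\gamma)=\frac1{\sqrt n}\sum_i\{\phi_J(x_i)-\mathbb E_\gamma[\phi_J(x_i)\mid z_i]\}.
$$

The vector $T_n(\gamma)$ can be computed from the FS model. The reversed draw becomes

$$
\psi_n^R=\mathcal E_n(\hat\gamma_n,\hat\tau_n,\bar\gamma)+\hat\beta'T_n(\bar\gamma)+\hat\sigma_n\zeta. \tag{5}
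$$

**Theorem 4.4 (Dependent Stages).** *Under Assumptions 2.2 and 4.1, there is a sequence $J_n^*\to\infty$, depending on the model, such that the conclusions of Theorem 4.2 hold for (5) whenever $J=J_n\to\infty$ and $J_n\le J_n^*$.*

## 5 Conclusion

Under i.i.d. sampling with a fixed-dimensional parameter and power-type rates, a posterior can reproduce the sampling law of an estimator in total variation only if that law is normal. Valid two-stage intervals do not require such a reproduction. With a correctly specified first stage and a conditionally normal second stage, exchanging the roles of the draw and the estimate gives nominal coverage at almost every parameter value where coverage converges.

The coverage results are not uniform in the parameter. They do not address special points, such as a boundary or a unit root, that have prior probability zero. In infinite dimensions, the qualification "almost every" depends substantially on the prior. We also leave open which laws can arise as nonrandom limits of a marginal posterior.

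## A Appendix – Proofs

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $f\ge0$ be integrable and not null. If $c_jf(\cdot+m_j)$, with $c_j>0$, converges in $L^1$ to a nonzero function, then $(c_j,m_j)$ converges to some $(c,m)$ with $c>0$, and the limit is $cf(\cdot+m)$.*

*Proof.* Integration shows that $c_j\to c>0$. The $m_j$ are bounded, since otherwise the mass escapes to infinity along a subsequence. Every limit point $m$ gives the limit function, and $m$ is unique because a nonzero integrable function has no nonzero period. ∎

As a total variation limit of absolutely continuous laws, $G$ has a density $g$. Thus $H$ has a density $h$ in both parts of the theorem.

**Step 1: A functional equation.** Split a sample of size $2N$ into two halves. Let $(W_N,g_N)$ and $(\tilde W_N,\tilde g_N)$ be the rescaled errors and centered posterior densities of the halves. Set
$$
A_N=D_{2N}^{-1}D_N,\qquad q_N=2\kappa_{2N}/\kappa_N,\qquad
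\rho_N(u)=\pi(\gamma_0+D_N(W_N+u))/\pi(\gamma_0).
$$
The full likelihood is the product of the two half-sample likelihoods. Hence, wherever $\rho_N>0$,
$$
\sqrt{g_N(u)\,\tilde g_N(u+W_N-\tilde W_N)}
=c_N\,\rho_N(u)^{1-1/q_N}\,g_{2N}\big(A_N(u+W_N)-W_{2N}\big)^{1/q_N}
$$
for a random constant $c_N>0$.

Along a subsequence, $(W_N,\tilde W_N,W_{2N},c_N)$ converges in distribution to some $(W,\tilde W,W^*,c)$ with $c\in[0,\infty]$. The first three components have law $H$, and $W$ and $\tilde W$ are independent. By Skorokhod's representation, we may take this convergence, and the $L^1$ convergence of the three densities, to be almost sure. Also, $\rho_N\to1$ locally uniformly.

We pass to the limit locally in Lebesgue measure. The left side has a finite limit and $g$ is not null, so $c<\infty$. Almost surely,
$$
\sqrt{g(u)g(u+W-\tilde W)}=c\,g\big(A(u+W)-W^*\big)^{1/q}\quad\text{for a.e. }u. \tag{6}
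$$

The map $t\mapsto\sqrt{g\,g(\cdot+t)}$ is continuous into $L^1$, because $\sqrt g\in L^2$. It is therefore nonzero for small $t$. For the same reason, the density $\int h(w)h(w-t)\,dw$ of $W-\tilde W$ is positive for small $t$.

Thus, for $t$ in a dense subset of a neighborhood of zero, $\sqrt{g\,g(\cdot+t)}$ is a positive multiple of a translate of $g(A\,\cdot)^{1/q}$. In particular, the latter function is integrable. Lemma A.1 extends the conclusion to all small $t$.

At $t=0$ we obtain $g(u)=c_0\,g(Au+b_0)^{1/q}$. Since $1$ is not an eigenvalue of $A$, the map $u\mapsto Au+b_0$ has a fixed point $s$. Since $q>1$, a suitable positive multiple $f$ of $g(\cdot+s)$ satisfies
$$
f(Au)=f(u)^q\quad\text{a.e.} \tag{7}
$$
For every small $t$, there are then $c(t)>0$ and $m(t)$ such that
$$
\sqrt{f(u)f(u+t)}=c(t)f(u+m(t))\quad\text{a.e.} \tag{8}
$$
By (7), if (8) holds at $t$, it holds at $At$. Since $A^{-j}t\to0$, it holds for all $t\in\mathbb R^k$.

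Let $\lambda(v)$ be the Lebesgue measure of $\{f>v\}$. Equation (7) gives $\lambda(v^q)=|\det A|\lambda(v)$. For $v>1$ we have $\lambda(v^q)\le\lambda(v)<\infty$, whereas $|\det A|>1$. Hence $\lambda(v)=0$, and $f\le1$ a.e.

**Step 2: The support.** Let $S$ be the set of Lebesgue density points of $\{f>0\}$. Taking density points ignores null sets and commutes with translations and finite intersections. Therefore (8) gives, for every $t$, a vector $j(t)$ such that
$$
S\cap(S+t)=S+j(t) \tag{9}
$$
holds exactly.

Let $K=\{t:S+t\subset S\}$. This set is closed under addition. It is topologically closed, because translation is continuous in $L^1_{\rm loc}$.

Suppose that $2t\in K$, and write $j=j(t)$. Applying (9) twice gives
$$
S\cap(S+t)\cap(S+2t)=S+2j.
$$
Since $S+2t\subset S$, the left side also equals $S+t+j$. Hence $S+t=S+j\subset S$, so $t\in K$. It follows that $K$ is a closed convex cone.

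Next, $v\in K\cap(K+t)$ if and only if $S+v\subset S\cap(S+t)$. Thus
$$
K\cap(K+t)=K+j(t).
$$
With $L=K\cap(-K)$, this says that $K$ orders $\mathbb R^k/L$ as a lattice. Yudin's theorem states that a closed pointed cone that orders a finite-dimensional space as a lattice is generated by a basis (Aliprantis and Tourky, 2007, Chapter 3). In suitable linear coordinates $u=(\xi,\eta)$, we therefore have
$$
K=\mathbb R^a\times[0,\infty)^b,\qquad L=\mathbb R^a\times\{0\}.
$$
The $\eta$-part of $j(t)$ is the coordinatewise positive part of that of $t$.

If $u,v\in S$, then $0\in(S-u)\cap(S-v)=S-(u\wedge v)$, where $\wedge$ is the coordinatewise minimum. So $S$ is closed under $\wedge$, and $S+K\subset S$. Let $d_i$ be the infimum of $\eta_i$ over $S$. These two properties give
$$
\{\eta_i>d_i\text{ for all }i\}\subset S\subset\{\eta_i\ge d_i\text{ for all }i\}.
$$
Each $d_i$ is finite, since otherwise $K$ would contain the whole $\eta_i$-axis.

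By (7), $AS=S$ up to null sets. Hence $AK=K$ and $AL=L$, and the map $\bar A$ induced on $\mathbb R^k/L$ fixes $d$. As $1$ is not an eigenvalue of $\bar A$, we have $d=0$. Thus $S=K$ up to null sets.

**Step 3: Smoothness.** Let $V=-\log f$ on $K$, and write $V_t=V(\cdot+t)$ for $t\in K$. For such $t$, comparing supports in (8) shows that $m(t)\in L$. Modulo constant functions,
$$
V+V_t=2V_{m(t)}\quad\text{on }K. \tag{10}
$$

Consequently, the set $\mathcal O=\{V_t:t\in L\}$, taken modulo constants, is closed under midpoints. A weighted geometric mean of finitely many functions $f(\cdot+t)$, $t\in L$, is continuous in its weights as an element of $L^1$, by dominated convergence. By Lemma A.1, every convex combination of elements of $\mathcal O$ therefore equals some $V_t$ with $t\in L$, and $t$ is continuous in the weights.

If $\mathcal O$ contained $a+2$ affinely independent elements, we would obtain a continuous injection of an $(a+1)$-dimensional simplex into $\mathbb R^a$. This contradicts invariance of domain. Hence the space $\mathcal D$ spanned by the constants and the functions $V_t-V$, $t\in L$, has dimension at most $a+1$.

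By (10), $\mathcal D$ contains $V_t-V$ for every $t\in K$. Both $\mathcal D$ and $\mathcal D+\mathbb RV$ are therefore invariant under translation by $K$.

Let $\mathbf v$ be a vector of functions forming a basis of $\mathcal D+\mathbb RV$. Then $\mathbf v(\cdot+t)=R(t)\mathbf v$ for matrices that satisfy $R(t+t_1)=R(t)R(t_1)$ and $R(0)=I$. Translation is continuous for local convergence in measure, which induces the usual topology on a finite-dimensional space. So $R$ is continuous, and $R(t)=\exp(\sum_it_iM_i)$ for commuting matrices $M_i$.

The function $\varphi(u)=R(u)^{-1}\mathbf v(u)$ satisfies $\varphi(u)=\varphi(u+t)=\varphi(t)$ for almost all $(u,t)\in K^2$. It is thus a.e. constant. We conclude that $V$ agrees a.e. on $K$ with a real analytic function on $\mathbb R^k$. Its first partial derivatives belong to $\mathcal D$, being limits of difference quotients.

**Step 4: The density.** No nonzero linear combination of the $\xi$-derivatives of $V$ is constant. Otherwise $V$ would be affine along a direction in $L$, and $e^{-V}$ would not be integrable. These $a$ derivatives and the constant function thus form a basis of $\mathcal D$.

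It follows that $\nabla_\eta V=M'\nabla_\xi V+\beta$ for some matrix $M$ and vector $\beta$. Hence
$$
V(\xi,\eta)=Q(\xi+M\eta)+\beta'\eta,\qquad Q=V(\cdot,0).
$$
Integrability forces every $\beta_i>0$.

Let $A_L$ be the restriction of $A$ to $L$. By Step 1 and continuity, $Q\ge0$ and $Q(A_L\xi)=qQ(\xi)$. Therefore $Q(0)=0$, $\nabla Q(0)=0$, and $\Sigma=\nabla^2Q(0)$ is positive semidefinite.

By the translation invariance of $\mathcal D$, the function $\nabla Q(\cdot+\xi)$ is an affine function of $\nabla Q$. Differentiating at zero gives $\nabla^2Q(\xi)=R_\xi\Sigma$ for some matrix $R_\xi$. If $\Sigma v=0$, then $v'\nabla Q$ is constant, and so $v=0$. Thus $\Sigma$ is positive definite.

The scaling of $Q$ gives $A_L'\Sigma A_L=q\Sigma$. The eigenvalues of $A_L$ therefore have modulus $\sqrt q$, and Taylor's formula yields
$$
Q(\xi)=\lim_jq^jQ(A_L^{-j}\xi)=\tfrac12\xi'\Sigma\xi.
$$
This is the asserted form of $G$.

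Finally, $\bar A$ maps the orthant onto itself. Minimizing $V(Au)=qV(u)$ over $\xi$ gives $\beta'\bar A\eta=q\beta'\eta$. In the coordinates $\beta_i\eta_i$, the matrix $\bar A$ is therefore $q$ times a permutation matrix. This proves (i).

**Step 5: Matching the sampling law.** The support of $g$ is $K+s$. Any two translates of $K$ intersect in a set of positive measure, so $c>0$ almost surely in (6). Comparing the supports of the two sides gives
$$
s_\eta+\max(W_\eta,\tilde W_\eta)=\bar A^{-1}(s_\eta+W^*_\eta),
$$
with the maximum taken coordinatewise.

Suppose that $H=G$ and $b\ge1$. A coordinate on the right is then a shifted exponential variable. The corresponding coordinate on the left is the maximum of two i.i.d. shifted exponential variables. Its density vanishes at its lower endpoint, whereas an exponential density does not. This contradiction proves (ii). ∎

### A.2 Proof of Corollary 4.1

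The limit law of $\Delta$ is that of $\tau'W+\sigma\zeta$, with $W\sim H$. Consistency implies convergence in probability of the characteristic function of the forward draws at the point one. After division by $e^{-\sigma^2/2}$, the characteristic function of $G_N$ converges in probability to that of $H$ at every $\tau$.

Since $W_N$ is tight, the centered densities $g_N$ are tight in $L^1$. Any subsequential limit in distribution almost surely has the Fourier transform of $H$ at all rational points, and hence everywhere. Thus $H$ has a density, to which $g_N$ converges in $L^1$ in probability. Theorem 4.1(ii) applies. ∎

### A.3 Proof of Theorem 4.2

Let $\mathbb P$ be the joint law under which $\gamma\sim\Pi$, the data follow $P_\gamma$, and $\bar\gamma\sim\Pi_n$ given both. Convergence in $P_\gamma$-probability for almost every $\gamma$ implies convergence in $\mathbb P$-probability.

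**Lemma A.2.** *Under Assumption 2.2:*

*(a) $(\mathcal X_n,\bar\gamma)$ and $(\mathcal X_n,\gamma)$ have the same law.*

*(b) $f(\bar\gamma)-f(\gamma)\to0$ in probability for every measurable real function $f$.*

*(c) If the $Y_n$ are uniformly bounded and $\mathbb E(Y_n\mid\mathcal X_n)=0$, then $\mathbb E[Y_n1_B(\gamma)]\to0$ for every $B$.*

*Proof.* Part (a) is the definition of the posterior. For bounded $f$, martingale convergence gives
$$
\mathbb E\big|f(\gamma)-\mathbb E(f(\gamma)\mid\mathcal X_n)\big|\to0.
$$
By (a), the same holds with the first term replaced by $f(\bar\gamma)$. This proves (b) for bounded $f$, and the general case follows by considering $\arctan f$. For (c), write
$$
\mathbb E[Y_n1_B(\gamma)]=\mathbb E[Y_n\{1_B(\gamma)-\Pi_n(B)\}]
$$
and use the same convergence. ∎

**Step 1: An exact pivot.** By Assumption 2.3(ii) and the continuity of $\Phi$, the conditional CDF of $u_n$ given $(\gamma,\mathcal X_n)$ converges uniformly to $\Phi$ in probability. Apply the randomized conditional probability integral transform to $u_n$, followed by $\Phi^{-1}$. This produces a standard normal $\zeta_n$, independent of $(\gamma,\mathcal X_n)$, with $\zeta_n-u_n=o_p(1)$.

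Let $e_n(\gamma)=\mathcal E_n(\hat\gamma_n,\tau(\gamma),\gamma)$, and define
$$
\Delta_n^0=e_n(\gamma)+\sigma(\gamma)\zeta_n,\qquad
\psi_n^0=e_n(\bar\gamma)+\sigma(\bar\gamma)\zeta .
$$
Then $\Delta_n-\Delta_n^0=o_p(1)$. The CDF of $\Delta_n^0$ given $\mathcal X_n$, and that of $\psi_n^0$ given all the data, both equal
$$
F_n(t)=\int\Phi\Big(\frac{t-e_n(v)}{\sigma(v)}\Big)\Pi_n(dv).
$$
Since $F_n$ is continuous, $U_n^0=F_n(\Delta_n^0)$ is uniform and independent of $\mathcal X_n$. Moreover,
$$
\mathbb E\sup_t\{F_n(t+\delta)-F_n(t)\}\le\int\min\{1,\delta/\sigma(v)\}\,\Pi(dv). \tag{11}
$$
The bound does not depend on $n$ and tends to zero with $\delta$.

**Step 2: The feasible draw.** By consistency and Lemma A.2(b), $\hat\tau_n-\tau(\bar\gamma)$ and $\hat\sigma_n-\sigma(\bar\gamma)$ are $o_p(1)$. By Lemma A.2(a), $\omega_n(\delta,\bar\gamma)$ has the law of $\omega_n(\delta,\gamma)$. Assumption 2.3(iii), Fatou's lemma, and dominated convergence give
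$$
\lim_{\delta\downarrow0}\limsup_n\mathbb P(\omega_n(\delta,\bar\gamma)>\epsilon)=0.
$$
Hence $\psi_n^R-\psi_n^0=o_p(1)$.

For every $\delta>0$,
$$
\sup_t|\hat F_n(t)-F_n(t)|\le\sup_t\{F_n(t+\delta)-F_n(t)\}+\mathbb P(|\psi_n^R-\psi_n^0|>\delta\mid\text{data}).
$$
Together with (11), this yields
$$
\sup_t|\hat F_n(t)-F_n(t)|=o_p(1),\qquad U_n-U_n^0=o_p(1). \tag{12}
$$

**Step 3: Localization.** Let $\chi$ be a continuous function on $[0,1]$ or the indicator of an interval. Since $U_n^0$ is uniform, (12) gives $\mathbb E|\chi(U_n)-\chi(U_n^0)|\to0$. Lemma A.2(c), applied to $Y_n=\chi(U_n^0)-\int_0^1\chi$, then gives
$$
\int_B\mathbb E_\gamma\chi(U_n)\,\Pi(d\gamma)\to\Pi(B)\int_0^1\chi . \tag{13}
$$
This proves (i).

If $\liminf_n\mathbb E_\gamma\chi(U_n)>\int_0^1\chi$ on a set of positive prior probability, Fatou's lemma contradicts (13) on that set. The same argument applies to $-\chi$. This proves (ii).

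Now apply this conclusion to $\chi(u)=u^j$ for all $j\ge1$. Outside a single null set, if $U_n$ has a limit law, its moments are those of the uniform law. This proves (iii). ∎

### A.4 Proof of Corollary 4.2

Fix $\gamma$ at which the assumptions hold, and let $\mu_n$ be the posterior law of $\sqrt n(\bar\gamma-\gamma)$. In the linear case, Assumption 2.3(iii) says that $\sqrt n(\hat\gamma_n-\gamma)=O_p(1)$. Thus, under $P_\gamma$,
$$
U_n=\int\Phi\Big(\frac{\hat\tau_n'v+\sigma u_n+o_p(1)}{\hat\sigma_n}\Big)\mu_n(dv),
$$
where the remainder does not depend on $v$. By Assumption 2.3(ii), $(\mu_n,u_n)\Rightarrow(\mu,\zeta)$ with independent components. The continuous mapping theorem shows that $U_n$ has a limit law, and Theorem 4.2(iii) applies. ∎

### A.5 Proof of Theorem 4.3

For a continuous CDF $F$, let $\check F(t)=1-F(-t)$ be its reflection. Set $f=F-\frac12$ and $\check f=\check F-\frac12$. Reflection gives $\int\check f^2df=\int f^2d\check f$. Integration by parts gives $2\int f\check f\,df=\frac14-\int f^2d\check f$. Since $\int f^2df=\frac1{12}$, we obtain
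$$
\int(F-\check F)^2dF=2\Big\{\int(\check F-\tfrac12)^2dF-\tfrac1{12}\Big\}. \tag{14}
$$
This is a case of the two-sample identity of Lehmann (1951).

Let $U_n^F$ be the CDF of the forward draws evaluated at $\Delta_n$. By (4), the symmetry of $\zeta$, and the argument leading to (12),
$$
U_n^F=\check F_n(\Delta_n^0)+o_p(1).
$$
The conditional CDF of $\Delta_n^0$ given $\mathcal X_n$ is $F_n$. Lemma A.2(c) and (14) therefore give
$$
2\big\{\mathbb E_B(U_n^F-\tfrac12)^2-\tfrac1{12}\big\}=\mathbb E_B\int(F_n-\check F_n)^2dF_n+o(1).
$$

The forward interval of level $s$ covers when $|U_n^F-\frac12|\le s/2$. By the tail formula for a second moment, the left side is $\int_0^1s\{s-C_n^F(s)\}\,ds+o(1)$. On the right, (12) allows us to replace $F_n$ by $\hat F_n$, since the integrand has total variation at most four. This proves the formula.

For any continuous $F$, put $\delta=\sup_t|F(t)-\check F(t)|$. Monotonicity gives
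$$
\delta^3/3\le\int(F-\check F)^2dF\le\delta^2.
$$
Exactness at all levels therefore implies asymptotic symmetry. Conversely, asymptotic symmetry gives $U_n^F-U_n=o_p(1)$ conditionally on $\gamma\in B$, and (13) gives exactness. ∎

### A.6 Proof of Theorem 4.4

Let $h_\gamma(x_i)=\mathbb E_\gamma(\ell_i\mid x_i)$ and $\sigma^2(\gamma)=\mathbb E_\gamma\{\ell_i-h_\gamma(x_i)\}^2$. Given $(\gamma,\mathcal X_n)$, the variables $\ell_i-h_\gamma(x_i)$ are independent and centered. By the strong law of large numbers, their average conditional variance tends to $\sigma^2(\gamma)$ and the conditional Lindeberg condition holds almost surely. Step 1 of Section A.3 therefore applies with
$$
e_n(\gamma)=\mathcal E_n(\hat\gamma_n,\tau(\gamma),\gamma)+n^{-1/2}\sum_ih_\gamma(x_i).
$$
It remains to show that $\psi_n^R-\psi_n^0=o_p(1)$. The terms involving $\mathcal E_n$ are handled as before.

Fix $J$. Let $\beta_J(\gamma)$ contain the population cell means of $\ell_i$, with zero for null cells, and set
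$$
\delta_J^2(\gamma)=\mathbb E_\gamma\{h_\gamma(x_i)-\beta_J(\gamma)'\phi_J(x_i)\}^2.
$$
Martingale convergence gives $\delta_J(\gamma)\to0$ as $J\to\infty$. For fixed $J$, we have $\hat\beta\to\beta_J(\gamma)$ and $\hat\sigma_n^2\to\sigma^2(\gamma)+\delta_J^2(\gamma)$ in probability.

Since $\mathbb E\|T_n(\gamma)\|^2\le1$, Lemma A.2(a) gives $T_n(\bar\gamma)=O_p(1)$. Lemma A.2(b) then gives
$$
\hat\beta'T_n(\bar\gamma)=\beta_J(\bar\gamma)'T_n(\bar\gamma)+o_p(1).
$$

Consider $Z_n(\gamma)=\beta_J(\gamma)'T_n(\gamma)-n^{-1/2}\sum_ih_\gamma(x_i)$. Because $\mathbb E_\gamma[h_\gamma(x_i)\mid z_i]=0$, this is a normalized sum of centered i.i.d. variables under $P_\gamma$, with variance at most $\delta_J^2(\gamma)$. By Lemma A.2(a),
$$
\mathbb P(|Z_n(\bar\gamma)|>\epsilon)\le\int\min\{1,\delta_J^2(\gamma)/\epsilon^2\}\,\Pi(d\gamma).
$$

Combining these bounds with $\sigma(\bar\gamma)-\sigma(\gamma)=o_p(1)$, we find that
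$$
\epsilon_J:=\limsup_n\mathbb E\min\{1,|\psi_n^R-\psi_n^0|\}\to0\quad\text{as }J\to\infty.
$$
Choose strictly increasing integers $n_J$ such that the expectation is at most $\epsilon_J+1/J$ for all $n\ge n_J$. Set $J_n^*=\max\{J:n_J\le n\}$. For any $J_n\to\infty$ with $J_n\le J_n^*$, we obtain $\psi_n^R-\psi_n^0=o_p(1)$. The rest of Section A.3 applies unchanged. ∎
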